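# Ex²MCMC with a Learned Proposal: Geometric Ergodicity and Sharp Adaptation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ex²MCMC alternates an importance resampling move among $N$ candidates with a local move. Lagutin et al. proved that it is $V$-geometrically ergodic for a fixed proposal, and left open its mixing rate when the proposal is learned. We prove that $V$-geometric ergodicity still holds if the proposal is retrained at every iteration, by an arbitrary rule, on all the candidates discarded so far. The weights may be unbounded and of infinite variance, the adaptation need not diminish, and the rate is explicit. We then study FlEx²MCMC, which also trains on the retained state. With learning rate $\gamma_k$ and weights of moderate growth, its error is a geometric term plus $O(\gamma_k/N)$. This improves to $O(\gamma_k/N^2)$ when the gradient is averaged over the candidates. We compute the leading term of the error and show that both orders are attained.

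## 1 Introduction

Consider the task of drawing from a distribution $\Pi$ whose normalizing constant is unavailable. Independent proposals can cross between the modes of $\Pi$ in one step, but they converge slowly when the importance weights are unbounded. Local kernels behave well in the tails but cross between modes slowly. The Ex²MCMC algorithm of Lagutin et al. (2021) composes the two kinds of move. Their main result, Theorem 4, states that the composition is $V$-geometrically ergodic if the local kernel satisfies a drift condition and the weights are bounded on the level sets of $V$.

That theorem concerns one proposal, chosen before the run. In practice the proposal is fitted during the run, as in their FlEx²MCMC algorithm. The samples then no longer form a Markov chain, and the theorem does not apply. Both their paper and its conference version (Samsonov et al., 2022) leave the mixing rate of FlEx²MCMC open. We show that the answer depends on which candidates are used for training.

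**Contributions.**

- We extend the geometric ergodicity theorem to proposals learned from the discarded candidates (Theorem 1). Nothing is assumed about the learning rule. A fixed proposal is a special case, and no variance condition on the weights is needed.
- We bound the mixing rate of FlEx²MCMC for the gradient estimators of both papers (Theorem 2). The bound is non-asymptotic and does not require the training to converge.
- We compute the leading term of the error of FlEx²MCMC (Theorem 3). A Gaussian example shows that our bounds have the right order in the learning rate and in $N$, and that Theorem 1 fails if the retained state is used for training (Proposition 4).

## 2 Ex²MCMC with a learned proposal

### 2.1 From i-SIR to Ex²MCMC

Let $\mathbb X$ be a Polish space and $(\Lambda_\theta)_{\theta\in\Theta}$ a family of proposals indexed by a measurable space. Assume $\Pi(dx)=w_\theta(x)\Lambda_\theta(dx)$, where $w_\theta(x)\in(0,\infty)$ is jointly measurable. For a signed measure $\mu$, write $\|\mu\|_V=|\mu|(V)$.

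Fix $N\ge2$ and a Markov kernel $R$. One Ex²MCMC step from $y$ with parameter $\theta$ is as follows.

1. Set $X_1=y$ and draw $X_2,\dots,X_N$ independently from $\Lambda_\theta$.
2. Draw an index $I$, equal to $\ell$ with probability $\omega_\ell=w_\theta(X_\ell)/\sum_m w_\theta(X_m)$.
3. Draw the new state $Y\sim R(X_I,\cdot)$.

Steps 1 and 2 define the iterated sampling importance resampling (i-SIR) kernel $P_\theta$. The whole step has kernel $K_\theta=P_\theta R$. The *discarded candidates* are the $N-1$ points $X_\ell$, $\ell\ne I$. We list them in uniformly random order and call the list $D$. It contains the previous state whenever $I\neq1$.

**A1.** $\Pi R=\Pi$, and $RV\le\lambda V+b$ for some measurable $V:\mathbb X\to[1,\infty)$, $\lambda\in(0,1)$ and $b<\infty$.

**A2.** For every $t$, $\bar w(t):=1\vee\sup\{w_\theta(x):\theta\in\Theta,\ V(x)\le t\}$ is finite. Moreover $b_\Lambda:=\sup_\theta\Lambda_\theta(V)<\infty$.

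For a single proposal, all these conditions are used in Theorem 4 of Lagutin et al. (2021). The constants of that theorem involve $\Lambda(V)$ and also the variance of $w$, which we allow to be infinite.

Their Proposition 18 verifies A1 for the Metropolis-adjusted Langevin kernel with $V(x)=e^{\eta|x|^2}$ and $\eta$ small, under smoothness and tail convexity of the potential. After decreasing $\eta$ if necessary, A2 then holds for Gaussian measures pushed forward by uniformly bi-Lipschitz flows $T_\theta$ with $T_\theta(0)$ bounded.

Let $b_K$ be any constant such that
$$K_\theta V\le\lambda V+b_K\quad\text{for all }\theta. \tag{1}$$
Lemma 5 shows that $b_K=b+8\Pi(V)+7\,\bar w(2\Pi(V))\,b_\Lambda$ is finite and works for every $N$.

### 2.2 From a fixed proposal to a learned one

A *learner* has a state $G_k$ in an arbitrary measurable space, and $\theta_k$ is a measurable function of $G_k$. Given the past, one Ex²MCMC step from $Y_k$ with parameter $\theta_k$ produces $(Y_{k+1},D_{k+1})$. Then
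$$G_{k+1}\sim \mathsf L_k(G_k,D_{k+1};\cdot),$$
where the Markov kernels $\mathsf L_k$ are arbitrary. The joint law of $(Y_0,G_0)$ is also arbitrary.

A learner may therefore store all discarded candidates with their weights and refit a normalizing flow on them, using any optimizer and learning rate. It may also run other chains. In particular, if several chains share a proposal trained on all their discarded candidates, each of them is of this form, with the others included in $G_k$.

The following theorem is our main result. In it, $V$ is regarded as a function of the first coordinate.

**Theorem 1.** *Assume A1 and A2. The following hold for every $N\ge2$, every learner and every $k\ge0$.*

*(i) Set*
$$d=\frac{4b_K}{1-\lambda},\qquad \epsilon_N=\frac{N-1}{2\bar w(d)+N-2},\qquad \kappa_N=1-\frac14\min\{1-\lambda,\ \epsilon_N\}.$$
*Then*
$$\big\|\mathcal L(Y_k,G_k)-\Pi\otimes\mathcal L(G_k)\big\|_V\le\Big\{d+\frac{4b_K}{\epsilon_N}+\mathbb EV(Y_0)\Big\}\kappa_N^k. \tag{2}$$
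*In particular, $\|\mathcal L(Y_k)-\Pi\|_V$ satisfies the same bound.*

*(ii) The left side of (2) is also at most $\{1+\Pi(V)\}\,\mathbb EV(Y_0)\,\tilde\kappa_N^k$, where $\tilde\kappa_N$ does not depend on the learner and $\limsup_{N\to\infty}\tilde\kappa_N\le\lambda$. If the weights are uniformly bounded, then $\tilde\kappa_N=O(1/N)$.*

The proof is in Appendix A. The pair $(Y_k,G_k)$ need not be recurrent, so the usual drift and minorization theorems do not apply to it. We subtract from each transition a component in which $Y$ has law exactly $\Pi$ and is independent of $G$. Such a component keeps this form under all later adaptation. With unbounded weights the remainder can be a signed measure, but it still contracts in a suitable weighted norm.

The relaxation time in (i) is four times the maximum of $1/(1-\lambda)$ and $1/\epsilon_N$, whereas the bound of Lagutin et al. involves their product. Neither term can be improved by more than a constant factor, even for a fixed proposal. Indeed, let $\Pi$ be atomless. By Jensen's inequality, i-SIR stays at $y$ with probability at least $w(y)/(w(y)+N-1)$. This has two consequences.

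- If $R$ is the identity and $V\equiv1$, no rate below $1-2\epsilon_N$ is possible.
- If $R=\lambda\,\mathrm{Id}+(1-\lambda)\Pi$ and $V=1+w$, with $w$ unbounded and $\Pi(w)<\infty$, no rate below $\lambda$ is possible.

In equilibrium the discarded candidates are independent draws from $\Lambda_\theta$. A forward Kullback–Leibler (KL) gradient computed from them is thus a self-normalized importance sampling estimate, and is biased. Theorem 1 shows that this bias does not affect the limit law of the sampler.

### 2.3 Related Work

The i-SIR kernel goes back to Tjelmeland (2004) and Andrieu et al. (2010). Andrieu et al. (2018) proved its uniform ergodicity for bounded weights. For unbounded weights, Deligiannidis et al. (2024) give polynomial rates for independent Metropolis–Hastings (IMH).

The idea of learning from everything except the current state is due to Holden et al. (2009), whose result is the closest to Theorem 1. They treat IMH, allow intermittent local moves, and need no diminishing adaptation. Their convergence theorem requires a strong Doeblin condition, that is, weights bounded on the whole space. The signed remainder is what lets us remove this condition, for IMH as well (Appendix A.2). Our decomposition is a variant of the splitting of Nummelin (1978), and the weighted norm follows Hairer and Mattingly (2011). For a fixed proposal, their theorem also gives a relaxation time of the order found in (i).

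For adaptation on the states themselves, convergence results and bounds governed by the speed of adaptation appear in Andrieu and Moulines (2006), Andrieu and Atchadé (2007), Roberts and Rosenthal (2007) and Brown and Rosenthal (2024). The telescoping identity (11) below is standard in that literature. Brofos et al. (2022) prove ergodicity of IMH with flow proposals under diminishing adaptation and weights bounded with high probability. These works do not give the dependence on $N$ found in Theorem 2.

Theorem 3 is related to first-order bias expansions for stochastic approximation (Allmeier and Gast, 2024). It concerns the law of the sample instead of that of the parameter.

## 3 Mixing rate of FlEx²MCMC

Now let $\Theta\subset\mathbb R^q$ be open and convex, and let $\Theta_0\subset\Theta$ be closed and convex, with $\theta_0\in\Theta_0$. FlEx²MCMC runs $M\ge1$ chains. At iteration $k$, each chain $i$ independently makes an Ex²MCMC step with parameter $\theta_{k-1}$ and draws a fresh auxiliary variable $Z$ from a fixed law. It then computes an update direction from either its new **state** or its **weighted pool**:
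$$\text{(S)}\quad h_k[i]=H(\theta_{k-1},Y_k[i],Z),\qquad\qquad \text{(W)}\quad h_k[i]=\sum_{\ell=1}^N\omega_\ell\, H(\theta_{k-1},X_\ell,Z).$$
With deterministic learning rates $\gamma_k\in[0,1]$, the common parameter becomes
$$\theta_k=\operatorname{proj}_{\Theta_0}\Big(\theta_{k-1}+\frac{\gamma_k}M\sum_{i=1}^Mh_k[i]\Big).$$

Let $s_\theta=-\nabla_\theta\log w_\theta$ be the score of the proposal. For flow training, $H$ is a combination of $s_\theta(x)$ and of the negative backward KL gradient at a base sample $z$. Then (S) is the estimator of Lagutin et al. (2021), and (W) replaces its forward part by that of Samsonov et al. (2022).

**A3.** For all $x,z$, the map $\theta\mapsto w_\theta(x)$ is $C^1$ and $\theta\mapsto H(\theta,x,z)$ is continuous. There are $a\in(0,1/4)$, $L<\infty$ and a function $\zeta\ge0$ with $\mathbb E\zeta(Z)\le1$ such that
$$|s_\theta(x)|\le LV^a(x),\qquad |H(\theta,x,z)|\le LV^a(x)\zeta(z).$$

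For $V=e^{\eta|x|^2}$, this allows gradients of any polynomial growth. The number of candidates enters through
$$r_\theta(x)=\frac{1+w_\theta(x)}{N+w_\theta(x)},\qquad \chi_N=\sup_{\theta,x}\frac{r_\theta(x)}{V^a(x)}\le1. \tag{3}$$
For every $t\geq 1$ we have $\chi_N\le\max\{(1+\bar w(t))/N,\ t^{-a}\}$, so A2 alone gives $\chi_N\to0$. If $\sup_{\theta,x}w_\theta(x)/V^a(x)<\infty$, then $\chi_N=O(1/N)$.

**Theorem 2.** *Assume A1–A3, and let $0<\beta\le1-4a$. There are $C<\infty$ and $\rho<1$, depending only on $\lambda,b,b_\Lambda,\bar w,L,a,\beta$, such that for all $k,M,N$ and every chain $i$,*
$$\|\mathcal L(Y_k[i])-\Pi\|_{V^\beta}\le C\rho^kv+C\,\eta_{M,N}\sum_{j=1}^{k-1}\rho^{k-j}\gamma_j .$$
*Here $v=\max_i\mathbb EV(Y_0[i])$, and*
$$\eta_{M,N}=\frac{\chi_N}{M}+\chi_N^2\quad\text{for (S)},\qquad\qquad \eta_{M,N}=\chi_N^2\quad\text{for (W)}.$$

For constant or polynomially decreasing learning rates, the sum is $O(\gamma_k)$. To identify the leading term we consider two regimes.

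- **(a)** $\gamma_k=\gamma_1k^{-p}$ with $\gamma_1,p\in(0,1]$, and $k\to\infty$.
- **(b)** $\gamma_k\equiv\gamma>0$. In this regime, "$u_k\to u$" means $\lim_{\gamma\to0}\limsup_{k\to\infty}|u_k-u|=0$.

**Theorem 3.** *In the setting of Theorem 2, fix $M$ and $N$ and let $v<\infty$. Suppose that, in regime (a) or (b), $\mathbb E[1\wedge|\theta_k-\theta_*|]\to0$ for some interior point $\theta_*$ of $\Theta_0$. Then for $|f|\le V^\beta$,*
$$\frac{\mathbb Ef(Y_k[i])-\Pi(f)}{\gamma_k}\ \to\ \frac1M\sum_{n\ge1}\mathbb E_*\big\langle h,\ \nabla_\theta K_\theta^nf(Y)\big|_{\theta=\theta_*}\big\rangle .$$
*Under $\mathbb E_*$, the pair $(Y,h)$ is the output of one step with parameter $\theta_*$ started from $\Pi$.*

Both theorems are proved in Appendix B.

## 4 A Gaussian example

Take $\Pi=\mathcal N(0,1)$ and $\Lambda_\theta=\mathcal N(\theta,1)$, with $\Theta=(-2,2)$ and $\Theta_0=[-1,1]$. The weights are unbounded for every $\theta\ne0$. For $\varphi\in(0,1)$, let $R(x,\cdot)=\mathcal N(\varphi x,1-\varphi^2)$. Give weight $\alpha\in(0,1]$ to the forward KL divergence and $1-\alpha$ to the backward one. Gradient descent then corresponds to
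$$H(\theta,x,z)=\alpha(x-\theta)-(1-\alpha)(z+\theta),\qquad Z\sim\mathcal N(0,1).$$

**Proposition 4.** *Assumptions A1–A3 hold with $V(x)=e^{x^2/4}$ and $a=1/8$, and $\chi_N=O(1/N)$. For all $M\ge1$, $N\ge2$, deterministic starting points and $|f|\le V^{1/2}$, in either regime,*
$$\frac{\mathbb Ef(Y_k[i])-\Pi(f)}{\gamma_k}\ \to\ -\frac{c_N}M\int(x^2-1)f(x)\,\Pi(dx),$$
*where*
$$c_N=\frac{\alpha\varphi^2(N-1)}{(N-\varphi)(N-\varphi^2)}\quad\text{for (S)},\qquad c_N=\frac{\alpha\varphi^3(N-1)}{N(N-\varphi)(N-\varphi^2)}\quad\text{for (W)}.$$

The proof is in Appendix C. Taking $f=\mathbf 1_{[-1,1]}$ shows that the total variation error is at least of order $\gamma_k/(MN)$ for (S) and $\gamma_k/(MN^2)$ for (W). Theorem 2 is therefore sharp in $\gamma_k$ and $N$ for each fixed $M$. For (S) it is also sharp in $M$ when $M\le N$.

In this example the proposal family contains the target. Yet FlEx²MCMC converges only polynomially in regime (a), and it does not converge to $\Pi$ for a small constant learning rate. If the selected candidate is removed from the average (W) and the weights are renormalized, Theorem 1 gives geometric convergence for all learning rates.

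## 5 Conclusions

Ex²MCMC remains $V$-geometrically ergodic under arbitrary learning from its discarded candidates. For weights of moderate growth, training on the weighted pool adds an error of order $\gamma_k/N^2$, and training on the state adds one of order $\gamma_k/N$. Our results assume independent candidates and bounds that are uniform over the proposal family. Dependent candidates need another argument, because the discarded ones then carry information about the selected one even in equilibrium.

# Supplementary Material

## A Proofs for Section 2

**Notation.** We omit $\theta$ when it is fixed. Unless stated otherwise, $C$ depends only on the constants in the assumptions and on $\beta$. For a list $D$ of points, $\hat\Pi_D$ is the probability measure on these points with masses proportional to $w$. For the pool $X_1=y,X_2,\dots,X_N$, let $D_{-\ell}$ be the pool without $X_\ell$, in random order, and put $\hat\Pi_{-\ell}=\hat\Pi_{D_{-\ell}}$. The function $r$ is defined in (3).

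Invariance and A1 give, by Jensen's inequality,
$$\Pi(V\wedge t)\le\Pi\big(\{\lambda^nV+b/(1-\lambda)\}\wedge t\big).$$
Letting $n\to\infty$ and then $t\to\infty$ yields $\Pi(V)\le b/(1-\lambda)$. Since $K_\theta$ leaves $\Pi$ invariant (Lemma 6(a)), the same argument applied to (1) gives $\Pi(V)\le d/4$.

### A.1 Two lemmas on the pool

**Lemma 5.** *Assume A1 and A2, and put $w_0=\bar w(2\Pi(V))$.*

*(a) $PV\le V+8\Pi(V)+7w_0b_\Lambda$. Hence (1) holds with the stated $b_K$.*

*(b) Let $T_\ell$ be the total weight of $D_{-\ell}$. For $u>0$, $m\in\{1,2\}$ and $c\in[0,1]$,*
$$\mathbb E\Big[\Big(\frac u{u+T_\ell}\Big)^m\hat\Pi_{-\ell}(V^c)\Big]\le C\Big(\frac{1+u}{N+u}\Big)^m\times\begin{cases}1,&\ell=1,\\ V^c(y),&\ell\ge2.\end{cases}$$

*Proof.* For $X\sim\Lambda$, the variable $w(X)\mathbf 1\{V(X)\le2\Pi(V)\}$ lies in $[0,w_0]$. Its mean is at least $1/2$ by Markov's inequality under $\Pi$. By the multiplicative Chernoff bound, a sum $S_n$ of $n$ independent weights therefore satisfies
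$$\mathbb P(S_n<n/4)\le e^{-n/(16w_0)}. \tag{4}$$

(a) We have $PV(y)\le V(y)+(N-1)\mathbb E[\omega_2V(X_2)]$. For $N=2$, the last term is at most $b_\Lambda$. For $N\ge3$, apply (4) to $X_3,\dots,X_N$. On the event in (4), which is independent of $X_2$, use $\omega_2\le1$. Off it, use $\omega_2\le4w(X_2)/(N-2)$. The term is then at most
$$8\Pi(V)+(N-1)e^{-(N-2)/(16w_0)}b_\Lambda\le8\Pi(V)+(1+16w_0/e)\,b_\Lambda ,$$
and $1+16w_0/e\le 7w_0$.

(b) Put $\varrho=(1+u)/(N+u)\ge1/N$ and $p_N=e^{-(N-3)_+/(16w_0)}$. Consider a point $X_j$, $j\ge2$, of $D_{-\ell}$. The event that the other random points of $D_{-\ell}$ have total weight below $N/16$ is independent of $X_j$. Its probability is at most $p_N$: this is trivial for $N\le3$, and follows from (4) and $N-3\ge N/4$ otherwise.

Off this event, $u/(u+T_\ell)\le16\varrho$ and $w(X_j)/T_\ell\le16w(X_j)/N$. So $X_j$ contributes at most $16(16\varrho)^m\Pi(V)/N+p_Nb_\Lambda$ to the expectation. Similarly $y$, if present, contributes at most $\{(16\varrho)^m+p_N\}V^c(y)$. Sum these contributions and use $Np_N\le CN^{-2}\le C\varrho^m$. ∎

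Let $J_y$ be the law of $(X_I,D)$ for a step started at $y$.

**Lemma 6.** *Assume A1 and A2.*

*(a) $\int\Pi(dy)J_y=\Pi\otimes\Lambda^{\otimes(N-1)}$.*

*(b) If $V(y)\le d$, there is a measure $m_y$ of mass $\epsilon_N$ such that, for every $\Pi$-integrable $W\ge0$,*
$$\int W(x)\,|J_y-\Pi\otimes m_y|(dx,dD)\le PW(y)-\epsilon_N\big\{\Pi(W\mathbf 1_{V\le d})-\Pi(W\mathbf 1_{V>d})\big\}.$$

*(c) For every $y$, there is a measure $m'_y$ of mass at most $N-1$ such that, for $W\ge0$ and $c\in[0,1]$,*
$$\int W(x)\hat\Pi_D(V^c)\,|J_y-\Pi\otimes m'_y|(dx,dD)\le Cr(y)W(y)+CV^c(y)\,(\Pi+\Lambda)(rW).$$
*For $c=0$, the factor $Cr(y)$ can be replaced by $1\wedge Cr(y)$.*

*Both measures depend measurably on $(y,\theta)$.*

*Proof.* (a) This is the known extended-target property of i-SIR. For bounded $F$, symmetric in its last $N-1$ arguments,
$$\int\Pi(dy)J_y(F)=\int w(x_1)\sum_\ell\omega_\ell F(x_\ell,x_{-\ell})\,\Lambda^{\otimes N}(dx).$$
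The sum is symmetric in $x_1,\dots,x_N$, so $w(x_1)$ may be replaced by $N^{-1}\sum_jw(x_j)$. The integrand becomes $N^{-1}\sum_\ell w(x_\ell)F(x_\ell,x_{-\ell})$, which proves (a).

For the other two parts, write $T=T_2$ and separate the cases $I=1$ and $I\ge2$:
$$J_y(F)=\mathbb E[\omega_1F(y,D_{-1})]+\mathbb E\int\frac{N-1}{w(x)+T}\,F(x,D_{-2})\,\Pi(dx). \tag{5}$$
For a bounded function $g\ge0$, define $m(B)=\mathbb E[g(T)\mathbf 1_B(D_{-2})]$. Then $|J_y-\Pi\otimes m|$ is dominated by the measure (5) with the fraction replaced by
$$\Big|\frac{N-1}{w(x)+T}-g(T)\Big|. \tag{6}$$

(b) Let $g_0(T)=(N-1)/(\bar w(d)+T)$. Since $\mathbb ET=w(y)+N-2$, Jensen's inequality gives $\mathbb Eg_0(T)\ge\epsilon_N$. Take $g=\epsilon_Ng_0/\mathbb Eg_0(T)$, so that $g\le g_0$ and $\mathbb Eg(T)=\epsilon_N$. If $V(x)\le d$, then (6) equals the fraction minus $g(T)$. Otherwise it is at most the fraction plus $g(T)$. Integrating proves (b).

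(c) Take $g(T)=(N-1)/(1+T)$. Then (6), multiplied by $\Pi(dx)$, equals
$$(N-1)\,\frac{w(x)}{w(x)+T}\,\frac1{1+T}\,|w(x)-1|\,\Lambda(dx).$$
The Cauchy–Schwarz inequality and Lemma 5(b) with $m=2$ give
$$\mathbb E\Big[\frac{w(x)}{w(x)+T}\,\frac1{1+T}\,\hat\Pi_{-2}(V^c)\Big]\le\frac CN\,r(x)V^c(y).$$
Since $|w-1|\Lambda\le\Pi+\Lambda$, this gives the second term of the bound. The first term follows from $\mathbb E[\omega_1\hat\Pi_{-1}(V^c)]\le Cr(y)$, and for $c=0$ also from $\omega_1\le1$. ∎

### A.2 Proof of Theorem 1

**Reduction to one step.** Call a finite signed measure on the space of pairs $(y,G)$ *equilibrated* if it has the form $\Pi\otimes\sigma$.

A transition from $(y,G)$ first draws $(x,D)\sim J_y$, with the parameter determined by $G$. It then applies $R$ to $x$ and, independently, $\mathsf L_k(G,\cdot\,;\cdot)$ to $D$. Since $\Pi R=\Pi$, this second stage maps every measure $\Pi\otimes m$ to an equilibrated measure. By Lemma 6(a), applied for each $G$, the whole transition maps equilibrated measures to equilibrated measures.

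Suppose that a function $U\ge1$, a number $\kappa$ and measures $m_y$ of bounded mass, measurable in $(y,\theta)$, satisfy
$$\int RU(x)\,|J_y-\Pi\otimes m_y|(dx,dD)\le\kappa U(y)\quad\text{for all }y,\theta. \tag{7}$$
Then the transition from $(y,G)$ is an equilibrated measure plus a signed measure of $U$-norm at most $\kappa U(y)$. By linearity, any signed measure $\nu$ is mapped to an equilibrated measure plus a remainder of $U$-norm at most $\kappa\|\nu\|_U$. Starting from $\nu_0=\mathcal L(Y_0,G_0)$, induction gives
$$\mathcal L(Y_k,G_k)=\Pi\otimes\sigma_k+\nu_k,\qquad\|\nu_k\|_U\le\kappa^k\,\mathbb EU(Y_0).$$
If $\bar\nu_k$ is the second marginal of $\nu_k$, then $\mathcal L(G_k)=\sigma_k+\bar\nu_k$. Consequently
$$\|\mathcal L(Y_k,G_k)-\Pi\otimes\mathcal L(G_k)\|_V=\|\nu_k-\Pi\otimes\bar\nu_k\|_V\le|\nu_k|\big(V+\Pi(V)\big). \tag{8}$$

**Part (i).** Put $A=d+4b_K/\epsilon_N$ and $U=A+V$. We verify (7) with $\kappa=\kappa_N$.

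If $V(y)\le d$, take $m_y$ from Lemma 6(b) and $W=RU=A+RV$. Since $\Pi(RV)=\Pi(V)\le d/4$ and $\Pi(V>d)\le1/4$,
$$\Pi(W\mathbf 1_{V\le d})-\Pi(W\mathbf 1_{V>d})\ge A/2-d/4.$$
The left side of (7) is thus at most
$$A+\lambda V(y)+b_K-\epsilon_N(A/2-d/4)=(1-\epsilon_N/4)A+\lambda V(y)\le\kappa_NU(y).$$

If $V(y)>d$, take $m_y=0$. Now $b_K\le(1-\lambda)V(y)/4$, so the left side of (7) is
$$KU(y)\le U(y)-\tfrac34(1-\lambda)V(y).$$
Moreover,
$$\min\{1-\lambda,\epsilon_N\}\,U(y)\le(1-\lambda)d+4b_K+(1-\lambda)V(y)\le3(1-\lambda)V(y).$$
Hence (7) holds in this case too. As $V+\Pi(V)\le U$, (8) proves (2).

**Part (ii).** Take $U=V$ and the measures $m'_y$. By Lemma 6(c) with $c=0$, (7) holds with
$$\tilde\kappa_N=\sup_{\theta,y}\,\{1\wedge Cr_\theta(y)\}\Big(\lambda+\frac b{V(y)}\Big)+C\sup_\theta\,(\Pi+\Lambda_\theta)(r_\theta V).$$
For bounded weights this is $O(1/N)$. In general, for every $t\geq1$, we have $r_\theta\le(1+\bar w(t))/N$ on $\{V\le t\}$. Therefore:

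- the first supremum has upper limit at most $\lambda+b/t$;
- $\sup_\theta\Pi(r_\theta V)$ has upper limit at most $\Pi(V\mathbf 1_{V>t})$;
- $\Lambda_\theta(r_\theta V)\le\{b_\Lambda+\Pi(V)\}/N$, because $Nr_\theta\le1+w_\theta$.

Let $t\to\infty$ and conclude with (8). ∎

**Remark.** Part (i) also holds with IMH in place of i-SIR, where $D$ is whichever of the two points is not kept. The constants are $b_K=b+b_\Lambda$ and $\epsilon_N=1/\bar w(d)$.

Indeed, in equilibrium the kept and discarded points $(x,x')$ have density $w(x)\wedge w(x')+(w(x)-w(x'))_+=w(x)$ with respect to $\Lambda^{\otimes2}$. This is Lemma 6(a). The accepted part of $J_y$ is $\{w(x)\vee w(y)\}^{-1}\Pi(dx)\delta_y(dD)$, so Lemma 6(b) holds with $m_y=\delta_y/\bar w(d)$. The rest of the proof is unchanged.

## B Proofs for Section 3

Assume A1–A3 and $0<\beta\le1-4a$. After centering and rescaling $f$, we may assume $|f|\le V^\beta$ and $\Pi(f)=0$. Write $f_{n,\theta}=K_\theta^nf$.

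For $c\in(0,1]$, Jensen's inequality gives $RV^c\le\lambda^cV^c+b^c$, so A1 and A2 hold for $V^c$. Also $\epsilon_N\ge1/(2\bar w(d))$ for all $N$. Theorem 1 with a constant parameter therefore gives
$$\|K_\theta^n(y,\cdot)-\Pi\|_{V^c}\le C\rho_0^nV^c(y),\qquad c\in\{\beta,\beta+2a\},$$
with $C$ and $\rho_0<1$ independent of $N$ and $\theta$.

From $Nr\le1+w$ and $r\le\chi_NV^a$ we also get
$$N\Lambda(r^2V^c)\le\chi_N(\Pi+\Lambda)(V^{c+a})\le C\chi_N,\qquad 0\le c\le1-a. \tag{9}$$

### B.1 Differentiating the kernel

**Lemma 7.** *For $|\phi|\le V^\beta$, the gradient $\dot P_\theta\phi(y)=\nabla_\theta P_\theta\phi(y)$ is*
$$\dot P\phi(y)=(N-1)\,\mathbb E\big[\omega_2^2\,s(X_2)\{\phi(X_2)-\hat\Pi_{-2}\phi\}\big]-s(y)\,\mathbb E\big[\omega_1(1-\omega_1)\{\phi(y)-\hat\Pi_{-1}\phi\}\big]. \tag{10}$$
*The map $\theta\mapsto f_{n,\theta}(y)$ is $C^1$, and for some $\rho_1<1$ independent of $N$,*
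$$\nabla f_{n,\theta}=\sum_{l+m=n-1}K_\theta^l\dot P_\theta RK_\theta^mf,\qquad\Pi(\nabla f_{n,\theta})=0,\qquad|\nabla f_{n,\theta}|\le C\chi_N\rho_1^nV^{\beta+2a}.$$

*Proof.* We first justify differentiation. Let $\phi_\theta$ be $C^1$ in $\theta$, with $\phi_\theta/V^\beta$ and $\nabla\phi_\theta/V^{\beta+2a}$ bounded. The variables $X_2,\dots,X_N$ have density $\prod_{\ell\ge2}w_\theta(x_\ell)^{-1}$ with respect to $\Pi^{\otimes(N-1)}$. By Scheffé's lemma, this density is $L^1$-continuous in $\theta$.

The gradient of the integrand defining $P_\theta\phi_\theta(y)$ is this density times a function that is continuous in $\theta$ and bounded by a multiple of $\{\sum_\ell V(x_\ell)\}^{\beta+2a}$. Since $\beta+2a<1$, A2 gives uniform integrability, so the integral of the gradient is continuous in $\theta$. Fubini's theorem along segments then permits differentiation under the integral. The same argument gives $\Lambda_\theta(s_\theta)=0$. Differentiation under $R$ follows from dominated convergence.

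For fixed $\phi$, put $\hat\phi=\sum_\ell\omega_\ell\phi(X_\ell)$. Differentiating the density and the weights gives
$$\dot P\phi(y)=\sum_{\ell\ge2}\mathbb E[s(X_\ell)\hat\phi]-\sum_{\ell\ge1}\mathbb E\big[\omega_\ell s(X_\ell)\{\phi(X_\ell)-\hat\phi\}\big].$$
For $\ell\ge2$, independence gives $\mathbb E[s(X_\ell)\hat\Pi_{-\ell}\phi]=0$. Subtract this from the first sum and use
$$\hat\phi-\hat\Pi_{-\ell}\phi=\omega_\ell\{\phi(X_\ell)-\hat\Pi_{-\ell}\phi\},\qquad\phi(X_\ell)-\hat\phi=(1-\omega_\ell)\{\phi(X_\ell)-\hat\Pi_{-\ell}\phi\}.$$
The terms linear in $\omega_\ell$ cancel for $\ell\ge2$, which leaves (10).

Next, $|\phi(X_\ell)-\hat\Pi_{-\ell}\phi|\le2V^\beta(X_\ell)\hat\Pi_{-\ell}(V^\beta)$. Lemma 5(b), applied conditionally on $X_\ell$, and (9) give
$$|\dot P\phi(y)|\le CV^\beta(y)\,N\Lambda(r^2V^{\beta+a})+Cr(y)V^{\beta+a}(y)\le C\chi_NV^{\beta+2a}(y).$$
Differentiating $\Pi P_\theta\phi=\Pi\phi$ now shows that $\Pi(\dot P\phi)=0$.

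The formula for $\nabla f_{n,\theta}$ follows by induction on $n$. In each summand, $\dot PRK^mf$ is centered and bounded by $C\chi_N\rho_0^mV^{\beta+2a}$. Applying $K^l$ contributes a factor $C\rho_0^l$. Any $\rho_1\in(\rho_0,1)$ therefore works. ∎

### B.2 Proof of Theorem 2

Take $i=1$, write $Y_j=Y_j[1]$, and let $\mathcal F_j$ be the history up to iteration $j$. Since $\mathbb E[f_{n,\theta_{j-1}}(Y_j)\mid\mathcal F_{j-1}]=f_{n+1,\theta_{j-1}}(Y_{j-1})$,
$$\mathbb Ef(Y_k)=\mathbb Ef_{k,\theta_0}(Y_0)+\sum_{j=1}^{k-1}e_j,\qquad e_j=\mathbb E\big[(f_{k-j,\theta_j}-f_{k-j,\theta_{j-1}})(Y_j)\big]. \tag{11}$$
The first term is at most $C\rho_0^kv$ in absolute value.

Fix $j$, and put $n=k-j$ and $y=Y_{j-1}$. Below, $X_\ell,I,D,Z,h$ belong to step $j$ of chain 1. Define $h^-=0$ for (S), and $h^-=\hat\Pi_D\big(H(\theta_{j-1},\cdot,Z)\big)$ for (W). Let $\theta^-$ be the result of the $j$-th update with $h^-$ in place of $h$. We split $e_j$ at $\theta^-$.

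**From $\theta^-$ to $\theta_j$.** Projection is nonexpansive, so $|\theta_j-\theta^-|\le\gamma_j|h-h^-|/M$. By Lemma 7,
$$\big|\mathbb E(f_{n,\theta_j}-f_{n,\theta^-})(Y_j)\big|\le C\chi_N\rho_1^n\,\frac{\gamma_j}M\,\mathbb E\big[|h-h^-|V^{\beta+2a}(Y_j)\big].$$
For (S), the last expectation is at most $C\,\mathbb EV(y)$. For (W),
$$|h-h^-|\le2L\zeta(Z)\,\omega_IV^a(X_I)\,\hat\Pi_{-I}(V^a).$$
By Lemma 5(b) and (9), the expectation given $\mathcal F_{j-1}$ is then at most
$$C\sum_\ell\mathbb E\big[\omega_\ell^2V^{\beta+3a}(X_\ell)\hat\Pi_{-\ell}(V^a)\big]\le Cr^2(y)V^{\beta+3a}(y)+CV^a(y)\,N\Lambda(r^2V^{\beta+3a})\le C\chi_NV(y).$$

**From $\theta_{j-1}$ to $\theta^-$.** Condition on $\mathcal F_{j-1}$, on $Z$ and on step $j$ of the other chains. Then $(X_I,D)\sim J_y$, and $\theta^-$ is a function of $D$ alone. Put
$$\psi_D=R(f_{n,\theta^-}-f_{n,\theta_{j-1}}),\qquad\Gamma=L\zeta(Z)+M^{-1}\sum_{i\ge2}|h_j[i]|.$$
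We have $|\theta^--\theta_{j-1}|\le\gamma_j\Gamma\,\hat\Pi_D(V^a)$, and hence
$$\Pi(\psi_D)=0,\qquad|\psi_D(x)|\le C\chi_N\rho_1^n\gamma_j\,\Gamma\,\hat\Pi_D(V^a)\,V^{\beta+2a}(x).$$
The conditional expectation we need is $\int\psi_D(x)J_y(dx,dD)$. Because $\Pi(\psi_D)=0$, we may replace $J_y$ by $J_y-\Pi\otimes m'_y$. Lemma 6(c), with $W=V^{\beta+2a}$ and $c=a$, bounds the integral by
$$C\chi_N^2\rho_1^n\gamma_j\,\Gamma\,V^{\beta+3a}(y).$$
Finally, $\mathbb E[\Gamma\mid\mathcal F_{j-1}]\le CM^{-1}\sum_iV^a(Y_{j-1}[i])$ by Lemma 5(a) and Jensen's inequality. Also $V^a(y')V^{\beta+3a}(y)\le V(y')+V(y)$.

**Conclusion.** By (1), $\max_i\mathbb EV(Y_{j-1}[i])\le C(1+\lambda^jv)$. The two estimates therefore give
$$|e_j|\le C\,\eta_{M,N}\,\rho_1^{k-j}\gamma_j(1+\lambda^jv). \tag{12}$$
Choose $\rho\in(\max\{\rho_1,\lambda\},1)$. Since $\eta_{M,N}\gamma_j\le2$, the terms containing $v$ sum to at most $C\rho^kv$. ∎

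### B.3 Proof of Theorem 3

Constants may now depend on $M$, $N$ and $v$. Divide (11) by $\gamma_k$. The first term tends to zero. By (12) and $\gamma_{k-n}/\gamma_k\le n+1$, the term $j=k-n$ is bounded by $C(n+1)\rho_1^n$. Also $\gamma_{k-n}/\gamma_k\to1$. It thus suffices to find the limit of $e_j/\gamma_j$ for fixed $n=k-j$.

Let $\xi_j$ record $(X_1,\dots,X_N,I,Y,Z)$ for all $M$ chains at step $j$. Let $Q$ be the law of $M$ independent such records with parameter $\theta_*$, each started from $\Pi$. We claim that $\mathcal L(\xi_j)\to Q$ in total variation.

Given $y$, one record has density $\omega_I\prod_{\ell\ge2}w_\theta(X_\ell)^{-1}$ with respect to a measure that does not depend on $\theta$. The gradient of its logarithm is bounded by $3L\sum_\ell V^a(X_\ell)$. So the laws for $\theta$ and $\theta_*$ differ by at most $CV^a(y)|\theta-\theta_*|$ in total variation.

Fix $m\ge1$ and replace $\theta_{j-m},\dots,\theta_{j-1}$ by $\theta_*$. This changes $\mathcal L(\xi_j)$ by at most
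$$\sum_{l=j-m}^{j-1}\sum_{i=1}^M\mathbb E\big[2\wedge CV^a(Y_l[i])|\theta_l-\theta_*|\big]\to0,$$
where we used that $\mathbb EV(Y_l[i])$ is bounded. After the replacement, the chains are independent given $\mathcal F_{j-m}$, and the law of their records is within $C\rho_0^{m-1}$ of $Q$. Letting $m\to\infty$ proves the claim.

Let $g(\theta,\xi)$ be the average of the $M$ update directions computed from $\theta$ and the record $\xi$. Define
$$\Psi(\theta,\gamma,\xi)=\gamma^{-1}\big\{f_{n,\operatorname{proj}(\theta+\gamma g(\theta,\xi))}-f_{n,\theta}\big\}(Y[1]),$$
so that $e_j/\gamma_j=\mathbb E\Psi(\theta_{j-1},\gamma_j,\xi_j)$. Since $\theta_*$ is interior, for each $\xi$,
$$\Psi(\theta,\gamma,\xi)\to\Psi_*(\xi):=\big\langle g(\theta_*,\xi),\nabla f_{n,\theta_*}(Y[1])\big\rangle\quad\text{as }(\theta,\gamma)\to(\theta_*,0).$$
Hence, for $t>0$, the $Q$-probability that $\sup_{|\theta-\theta_*|+\gamma\le\delta}|\Psi-\Psi_*|>t$ vanishes as $\delta\to0$. With the claim, this shows that $\Psi(\theta_{j-1},\gamma_j,\xi_j)-\Psi_*(\xi_j)\to0$ in probability.

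Both variables are bounded by $CS^{\beta+3a}\sum_i\zeta(Z[i])$, where $S$ is the sum of $V$ over all the candidates and states in $\xi_j$. Here $\mathbb ES$ is bounded, $\beta+3a<1$, and the $Z[i]$ are independent of $S$ with a fixed law. The variables are therefore uniformly integrable, and $e_j/\gamma_j\to Q(\Psi_*)$.

Under $Q$, the chains $i\ge2$ are independent of $Y[1]\sim\Pi$, and $\Pi(\nabla f_{n,\theta_*})=0$. Only chain 1 contributes, so $Q(\Psi_*)=M^{-1}\mathbb E_*\langle h,\nabla f_{n,\theta_*}(Y)\rangle$. ∎

## C Proof of Proposition 4

**The assumptions.** A Gaussian integral gives
$$RV=\{2/(1+\varphi^2)\}^{1/2}\,V^{2\varphi^2/(1+\varphi^2)}.$$
The exponent is less than one, so A1 holds. We have $w_\theta(x)=e^{-\theta x+\theta^2/2}$ and $s_\theta(x)=x-\theta$. Both are bounded in absolute value by a multiple of $V^{1/8}$, uniformly in $|\theta|<2$, and $\Lambda_\theta(V)$ is bounded. This gives A2, A3 with $\zeta(z)=(1+|z|)/2$, and $\chi_N=O(1/N)$.

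**Convergence of the parameter.** Constants may depend on $M$, $N$ and the starting points. Let $\bar x_k$ be the average over the chains of $Y_k[i]$ for (S), and of $\sum_\ell\omega_\ell X_\ell$ for (W). The update directions have bounded second moments, and projection does not increase $|\theta|$. Therefore
$$\mathbb E\theta_k^2\le(1-2\gamma_k)\,\mathbb E\theta_{k-1}^2+2\alpha\gamma_k\,\mathbb E[\theta_{k-1}\bar x_k]+C\gamma_k^2. \tag{13}$$
The mixed moment equals $M^{-1}\sum_i\mathbb E[\theta_{k-1}Y_k[i]]$ for (S), and $1/\varphi$ times this for (W).

Replacing $\theta_{k-1}$ by $\theta_{k-m}$ in $\mathbb E[\theta_{k-1}Y_k[i]]$ costs at most $Cm\gamma_{k-m}$, by the Cauchy–Schwarz inequality. Theorem 2, applied from time $k-m$, gives
$$\mathbb E\big|\mathbb E[Y_k[i]\mid\mathcal F_{k-m}]\big|\le C(\rho^m+\gamma_{k-m}).$$
Since $|\theta_{k-m}|\le1$ and $m$ is arbitrary, the mixed moment tends to zero in both regimes. As $\sum_k\gamma_k=\infty$, (13) gives $\mathbb E\theta_k^2\to0$. Theorem 3 thus applies with $\theta_*=0$.

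**The constant.** At $\theta=0$, all $\omega_\ell$ equal $1/N$. For centered $\phi$, the definition of $K_0$ and (10) give
$$K_0\phi=\frac{R\phi}N,\qquad\dot P_0\phi(x)=-\frac{N-1}{N^2}\big\{x\phi(x)-\Pi(x\phi)\big\}.$$
The kernel $R$ is self-adjoint in $L^2(\Pi)$. It has eigenfunctions $x$ and $x^2-1$, with eigenvalues $\varphi$ and $\varphi^2$. By Lemma 7,
$$\begin{aligned}\sum_{n\ge1}\Pi(x\,\nabla f_{n,0})&=-\frac{N-1}{N^2}\,\varphi^2\sum_{l,m\ge0}\Big(\frac\varphi N\Big)^l\Big(\frac{\varphi^2}N\Big)^m\,\Pi\big((x^2-1)f\big)\\&=-\frac{\varphi^2(N-1)}{(N-\varphi)(N-\varphi^2)}\,\Pi\big((x^2-1)f\big).\end{aligned}$$
For (S), $\mathbb E_*[h\mid Y]=\alpha Y$. For (W), the pool is i.i.d. with law $\Pi$ and $I$ is uniform and independent of it, so
$$\mathbb E_*[h\mid Y]=\frac\alpha N\,\mathbb E_*[X_I\mid Y]=\frac{\alpha\varphi}N\,Y.$$
Substituting in Theorem 3 gives the two values of $c_N$. ∎
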